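# Robust Rate Control with Few Prices: A π²/6 Law for Logarithmic Utility

Claude

*Autonomous unpublished manuscript*

**Abstract** A link protected by a D-norm uncertainty set can have exponentially many linear constraints, each with its own price. Yang, Huang, Wu, Wang and Chiang proposed replacing them by a shorter and more conservative list. We determine how much logarithmic utility this costs when the list is fixed in advance and has nonnegative coefficients in the original variables. Consider a link with $n$ flows and at most $T$ backup paths, with $T$ fixed, and let $n^{T+2}\le N\le e^{o(n/\ln n)}$. In the worst case over such links and the surrounding network, the best list of $N$ constraints loses $(\pi^2/6+o(1))/\ln\ln N$ per flow. For one path whose budget is a fixed fraction of $n$, any fixed loss is achievable with $O(n)$ constraints, while subexponential lists of the earlier 0-1 type are asymptotically no better than a single constraint. The construction extends to Euclidean ball uncertainty. For general polyhedra, the worst-case loss tends to $1/e$ for every subexponential $N\ge n$.

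## 1 Introduction

Distributed rate control attaches a price to each linear capacity constraint [2]. In the nominal problem a link has one constraint. If it must carry the rerouted traffic of any $\Gamma$ out of $n$ users, as in the D-norm (budgeted) model of Bertsimas and Sim [3], it has $\binom n\Gamma$ of them.

Yang et al. [1, Section 3.6] observed that failure scenarios can be merged into fewer, larger ones. This preserves robustness and reduces the number of prices, at some cost in the utility $\sum_s\ln x_s$. They call this the *rate-distributiveness tradeoff* and illustrate it on a path with eight users. They do not determine how good the tradeoff can be.

The closest theory we know measures approximation by one scaling factor, common to all users. Ben-Tal, El Housni and Goyal [4] dominate a budgeted set by $n+1$ points with factor $O(\min\{\Gamma,n/\Gamma\})$. See [5] for refinements and [6] for general convex bodies. This measure is too demanding for our purpose. If $\Gamma=\beta n$ with $\beta$ fixed, one constraint gives the factor $1/\beta$, and any smaller constant factor needs exponentially many. Merging scenarios meets the same barrier (Proposition 2).

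We ask instead how much *utility* must be lost with $N$ constraints. For links with at most $T$ backup paths, $T$ fixed, and $n^{T+2}\le N\le e^{o(n/\ln n)}$, we show that the optimal worst-case loss per flow is

$$\frac{\pi^2/6+o(1)}{\ln\ln N}.\tag{1}$$

The same law holds for any number of paths if the condition $N\ge n^{T+2}$ is replaced by $\ln\ln N/\ln\ln n\to\infty$. Thus the exponential barrier in $n$ can be removed, but a doubly exponential dependence on the inverse loss is necessary.

The proofs use three existing ideas. Entropy splitting [7] expresses the loss in terms of the uncertainty set. The construction spreads weight over many sampling scales, as is done in $\ell_1$ sketching [8,9]. The lower bound uses classical identities for random walks [10,11]. The constant is sharp because the profile of scales can be chosen to meet these identities.

As in [1, Section 3.6], we count the constraints of a fixed list in the original variables. Our lower bound does not apply to formulations with auxiliary variables, such as that of [3], or to cuts generated during the optimization.

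Section 2 develops the framework. Section 3 applies it to multipath rate control, proves (1), and treats ellipsoid and polyhedron uncertainty. Section 4 concludes.

## 2 General Framework

### 2.1 Optimization Models

We write $\preceq$ for the componentwise order, $v(S)=\sum_{i\in S}v_i$, $s_+=\max\{s,0\}$, and $\ln^+s=\ln\max\{s,1\}$. A *convex corner* is a compact convex subset of $\mathbb R^n_+$ that has nonempty interior and is closed under decreasing coordinates. For $V\subseteq\mathbb R^n_+$, let

$$V^*=\{x\succeq0:\ v^Tx\le1\ \ \forall v\in V\}.$$

If $L$ is a convex corner, then so is $L^*$, and $L^{**}=L$. For finite $V$, the set $V^{**}$ consists of the nonnegative vectors dominated by a point of $\operatorname{conv}V$.

A link carries $n$ *flows*, each a fixed positive multiple of some user's rate. Its uncertainty set is a convex corner $\mathcal A$, and its robust constraint on the flow vector is $x\in\mathcal A^*$.

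A finite set $V\subset\mathbb R^n_+$ is a *safe description* if $V^*\subseteq\mathcal A^*$. Equivalently, every $a\in\mathcal A$ is dominated by a point of $\operatorname{conv}V$, which is domination in the sense of [4]. A safe description uses $|V|$ prices and protects against every scenario in $\mathcal A$.

For a convex corner $L$ and a safe description $V$, define

$$\rho(x,L)=\inf_{y\in L,\ y\succ0}\ \sum_i\ln^+\frac{x_i}{y_i},\qquad \Delta(V)=\sup_{x\in\mathcal A^*}\rho(x,V^*).$$

The function $\rho$ is nondecreasing in $x$, and

$$\rho(cx,L)\le\rho(x,L)+n\ln^+c.\tag{2}$$

Hence its supremum over a convex corner may be taken over positive vectors. We call $\Delta(V)$ the *loss* of $V$, for the following reason.

**Proposition 1** *Let every user have logarithmic utility and at least one flow. Replacing the constraint of each link $l$ by a safe description $V_l$ lowers the optimal network utility by at most $\sum_l\Delta(V_l)$. For one link whose flows belong to distinct users, $\Delta(V)$ equals the supremum of this decrease over the capacities of the users' private access links.*

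*Proof* Start from the optimal robust rates. The flows of link $l$ can be moved into $V_l^*$ by factors in $(0,1]$ whose negative logarithms sum to at most $\Delta(V_l)$, up to an arbitrarily small error. Multiply each user's rate by the smallest factor among its flows. This proves the first claim. For the second, let the access links cap the flows at a positive $x\in\mathcal A^*$. The robust optimum is then $x$, and the decrease is exactly $\rho(x,V^*)$. ∎

### 2.2 Dual Formulation of the Loss

**Lemma 1** *Every safe description satisfies $\Delta(V)=\sup_{u\in\operatorname{conv}V}\rho(u,\mathcal A)$.*

*Proof* Put $\phi_L(b)=\sup_{y\in L,\,y\succ0}\sum_ib_i\ln y_i$. The entropy splitting theorem [7] states that, for every convex corner $L$ and nonzero $b\succeq0$,

$$\phi_L(b)+\phi_{L^*}(b)=\sum_ib_i\ln(b_i/\|b\|_1).$$

The right side does not depend on $L$. Since $\ln^+s=\max_{0\le b\le1}b\ln s$, the minimax theorem gives $\rho(x,L)=\sup_{b\in[0,1]^n}[\sum_ib_i\ln x_i-\phi_L(b)]$ for $x\succ0$. For convex corners $K$ and $L$ it follows that

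$$\sup_{x\in K}\rho(x,L)=\sup_b\,[\phi_K(b)-\phi_L(b)]=\sup_b\,[\phi_{L^*}(b)-\phi_{K^*}(b)]=\sup_{u\in L^*}\rho(u,K^*).$$

Take $K=\mathcal A^*$ and $L=V^*$, and use monotonicity of $\rho$. ∎

### 2.3 Sparse Reweighting

Lemma 1 suggests looking for sparse vectors that average to $\mathbf 1$ but have no convex combination with a large value of $\sum_i\ln^+u_i$. We first design the distribution of one entry. In this subsection, asymptotic notation refers to $\epsilon\to0$ and is uniform in all other parameters.

**Lemma 2** *There are $J=\exp((\pi^2/6+o(1))/\epsilon)$ and $\epsilon'=(1+o(1))\epsilon$ with the following property. For every $R\ge J$ there is a random variable $X\in[0,R]$ with $\mathbb EX=1$ and $\Pr(X>0)\le J/R$ such that*

$$\mathbb E\ln^+\sum_k\lambda_kX_k\le\epsilon'$$

*for every finite convex combination of independent copies $X_k$ of $X$.*

*Proof* Let $\delta=\epsilon^{1/10}$ and define

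$$\psi(h)=\int_0^1(1-h)^s\,ds=\frac{h}{-\ln(1-h)},\qquad\chi(h)=\min\Big\{\psi(h),\frac{1-h}\delta\Big\}.$$

Both functions are positive, decreasing and concave on $[0,1)$. Define $J_0$ by $\epsilon\ln J_0=\int_0^{1-\epsilon^2}dh/\chi(h)$, and put $J=2J_0$. We have

$$\int_0^1\frac{dh}{\psi(h)}=\frac{\pi^2}6,\qquad\frac1\psi\le\frac1\chi\le\frac1\psi+\frac\delta{1-h},$$

so $J$ has the stated size.

Let $x_0=R/J\ge1$. Let $h(x)$ be the continuous function that vanishes for $x\le x_0$, solves $xh'(x)=\epsilon\chi(h(x))$ on $[x_0,x_0J_0]$, and equals $1-\epsilon^2$ afterwards. Give $\tilde X$ the density $h'(x)/x$ on $(0,\infty)$. This has total mass at most $1/x_0$, and we put the remaining mass at zero. Then $X=\tilde X/(1-\epsilon^2)$ has the required range, mean and sparsity. The rescaling changes $\ln^+$ by $O(\epsilon^2)$, so it suffices to study $Y_k=\lambda_k\tilde X_k$, with all $\lambda_k>0$.

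Set

$$g(y)=\sum_k\mathbb E[Y_k;\,Y_k\le y]=\sum_k\lambda_kh(y/\lambda_k).$$

The densities of the $Y_k$ sum to $g'(y)/y$. By concavity, for almost every $y$,

$$yg'(y)\le\epsilon\sum_k\lambda_k\chi(h(y/\lambda_k))\le\epsilon\chi(g(y)).\tag{3}$$

Let $\tau=\epsilon^4$, $g_0=g(\tau)$, $t_0=1-g_0\ge\epsilon^2$ and $\mu=\epsilon\chi(g_0)\le\delta^9t_0$. By (3), the densities sum to at most $\mu/y^2$ for $y>\tau$.

The sum of the terms $Y_k\le\tau$ has mean $g_0$ and variance at most $\tau$. Let $Y$ be the sum of the other terms. Since $\ln^+$ is 1-Lipschitz,

$$\mathbb E\ln^+\sum_kY_k\le\epsilon^2+\mathbb E\ln^+(g_0+Y)=\epsilon^2+\int_{t_0}^\infty\frac{\Pr(Y>t)}{g_0+t}\,dt.\tag{4}$$

Fix $t\ge t_0$, so that $\delta^3t>\tau$. If $Y>t$, then one of three events occurs.

1. Some term exceeds $(1-\delta)t$. This has probability at most $\mu/((1-\delta)t)$.
2. Two terms exceed $\delta^3t$. This has probability at most $(\mu/(\delta^3t))^2\le\delta^3\mu/t$.
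3. The terms in $(\tau,\delta^3t]$ sum to more than $\delta t$. Since $t^{-1}\ln(t/\tau)$ decreases for $t\ge t_0$, their sum has mean at most $\mu\ln(t/\tau)\le\delta^9t\ln(t_0/\tau)\le\delta t/2$. Its variance is at most $\mu\delta^3t$. By Chebyshev's inequality the probability is at most $4\delta\mu/t$.

Thus $\Pr(Y>t)\le(1+O(\delta))\mu/t$. Since

$$\int_{t_0}^\infty\frac{dt}{t(g_0+t)}=\frac1{\psi(g_0)}\qquad\text{and}\qquad\mu\le\epsilon\psi(g_0),$$

the right side of (4) is at most $(1+O(\delta))\epsilon$. ∎

Call a nonnegative random vector *admissible* if its coordinates are independent with mean one, and every convex combination $U$ of them satisfies $\mathbb E\ln^+U\le\epsilon'$. The next lemma turns a bound in expectation into a bound on a whole convex hull.

**Lemma 3** *Let $F:\mathbb R^m_+\to\mathbb R$ satisfy $0\le F(z+se_b)-F(z)\le\Lambda\sqrt s$ for all $z$, all $s\ge0$ and all coordinate vectors $e_b$. Suppose that $\mathbb EF(z)\le A$ for every admissible $z$. For every $\zeta>0$ below an absolute constant, there is a set $Z\subset\mathbb R^m_+$ with $|Z|\le m$ such that*

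1. *some point of $\operatorname{conv}Z$ dominates $\mathbf 1$;*
2. *every $z\in Z$ has at most $j=3J\zeta^{-8}$ nonzero entries;*
3. *$F\le A+6\Lambda\sqrt\zeta\,m$ on $\operatorname{conv}Z$.*

*Proof* If $m\le j$, take $Z=\{\mathbf 1\}$, noting that $\mathbf 1$ is admissible. Otherwise let $r=\lceil\zeta^5m\rceil\le2\zeta^5m$ and $R=\zeta^2r\ge J$. Let $M$ be an $m\times r$ matrix of independent copies of the variable $X$ in Lemma 2. Then $M\lambda$ is admissible for every probability vector $\lambda$.

*Deletion.* Obtain $M'$ by setting to zero each column whose sum exceeds $m/\zeta+R$ or which has more than $J\zeta^{-8}+1$ nonzero entries. Conditionally on any one entry, its column is deleted with probability at most $2\zeta$, by Markov's inequality. Hence the deficit $\kappa_b=(1-\frac1r\sum_kM'_{bk})_+$ of row $b$ has mean at most $\sqrt{R/r}+2\zeta=3\zeta$. With probability at least $1/2$,

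$$\sum_b\kappa_b\le6\zeta m.\tag{5}$$

*Concentration.* Let $C=\zeta^{-3}$. Changing one row of $M$ changes $F(\min\{M\lambda,C\})$ by at most $\Lambda\sqrt C$, where the minimum is componentwise. By the bounded differences inequality [12],

$$F(\min\{M\lambda,C\})\le A+\Lambda\sqrt\zeta\,m\tag{6}$$

fails with probability at most $e^{-2\zeta^4m}$. The probability simplex has an $\ell_1$-net of radius $\zeta^2$ with at most $(3/\zeta^2)^r\le e^{\zeta^4m}$ points. Since $e^{-\zeta^4m}<1/2$, we can fix $M$ so that (5) holds and (6) holds on the whole net.

*Repair.* Sort the rows by decreasing deficit and assign them cyclically to the columns. Add $r\kappa_b$ to the entry of row $b$ in its assigned column of $M'$. Each column gains at most $\zeta^{-5}+1$ entries, of total value at most $r+\sum_b\kappa_b\le7\zeta m$. Let $Z$ be the set of resulting columns. Properties 1 and 2 follow.

Let $z$ be a convex combination of these columns, and let $\lambda$ be a net point nearest to its coefficient vector. The columns of $M'$ have sums at most $2m/\zeta$. Therefore

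$$z\preceq\min\{M\lambda,C\}+p+p',$$

where $p\succeq0$, $\|p\|_1\le9\zeta m$ and $p'=(M'\lambda-C)_+$. We have $\sum_b\sqrt{p_b}\le3\sqrt\zeta\,m$ and $\sum_b\sqrt{p'_b}\le\|M'\lambda\|_1/\sqrt C\le2\sqrt\zeta\,m$. Together with (6), this proves property 3. ∎

### 2.4 A Converse from the Ballot Theorem

The next lemma shows that no other distribution improves the constant in Lemma 2.

**Lemma 4** *Let $\bar X_r$ be the average of $r$ independent copies of a variable $X$ with values in $\{0\}\cup[\theta,n]$ and mean at least $1-\xi$. As $\xi\downarrow0$ and $\theta,H\to\infty$, uniformly in $n$ and in the law of $X$,*

$$\sum_{\theta/H\le r\le Hn}\frac1r\,\mathbb E\ln^+\bar X_r\ \ge\ \frac{\pi^2}6-o(1).$$

*Proof* By independently replacing $X$ with zero with a suitable probability, we may assume $\mathbb EX=1-\xi$. Fix $C>1$, and let $S_r=\sum_{k\le r}\lfloor X_k/C\rfloor$. Its increments have mean $\nu$, where $(1-\xi)(1/C-1/\theta)\le\nu\le1/C$.

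For independent, identically distributed, nonnegative integer increments of mean $\nu<1$, the ballot theorem [10] states that $\Pr(S_r<r\ \forall r\ge1)=1-\nu$. The Sparre Andersen identity [11, Section XII.7], applied to the walk $S_r-r$, states that

$$\sum_{r\ge1}\frac1r\Pr(S_r\ge r)=-\ln\Pr(S_r<r\ \forall r\ge1).$$

Hence $\sum_{r\ge1}r^{-1}\Pr(\bar X_r\ge C)\ge-\ln(1-\nu)$.

Each term of this sum is at most $\Pr(X>0)\le1/\theta$, so the terms with $r<\theta/H$ contribute at most $1/H$. Since $\operatorname{Var}X\le n$, Chebyshev's inequality shows that the terms with $r>Hn$ contribute at most $2/(H(C-1)^2)$. The remaining terms therefore sum to at least $-\ln(1-1/C)-o(1)$. Integrate against $dC/C$ and apply Fatou's lemma, using

$$\mathbb E\ln^+\bar X_r=\int_1^\infty\Pr(\bar X_r\ge C)\frac{dC}C,\qquad\int_1^\infty-\ln\Big(1-\frac1C\Big)\frac{dC}C=\frac{\pi^2}6.\qquad∎$$

## 3 Robust Multipath Rate Control with Few Prices

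### 3.1 Robust Formulation and Earlier Approximations

In [1, (34)–(35)], a link reserves capacity for all its primary traffic and for the $\Gamma_t$ largest flows on each backup path $t$. Normalize the capacity to one. The $n$ flows are partitioned into groups $E_t$ of size $q_t$, with integer budgets $1\le\Gamma_t\le q_t$. The primary traffic, if any, is a group with $\Gamma_t=q_t$. The uncertainty set is

$$\mathcal A=\prod_t\mathcal A_t,\qquad\mathcal A_t=\{a\in[0,1]^{E_t}:\ a(E_t)\le\Gamma_t\}.$$

We call this a *D-norm link* and write $\beta_t=\Gamma_t/q_t$. The function $\rho(\cdot,\mathcal A)$ is additive over groups, and

$$\sum_{i\in E_t}\ln^+u_i\ \le\ \rho(u,\mathcal A_t)\ \le\ \sum_{i\in E_t}\ln^+u_i+q_t\ln^+\frac{\sum_{i\in E_t}\min\{u_i,1\}}{\Gamma_t}.\tag{7}$$

For the upper bound, truncate $u$ at one and then scale it to meet the budget.

The protection functions of [1, Section 3.6] are safe descriptions by 0-1 vectors. The approximations of [4] satisfy $V\subseteq\alpha\mathcal A$ for a scaling factor $\alpha$. Both approaches meet an exponential barrier.

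**Proposition 2** *Consider one group with $\Gamma=\beta n$, where $\beta\in(0,1)$ is fixed. The description $\{\mathbf 1\}$ has factor $1/\beta$ and loss $n\ln(1/\beta)$. Let $V$ be any safe description.*

1. *If $V\subseteq\{0,1\}^n$ and $\ln|V|=o(n)$, then $\Delta(V)\ge n\ln(1/\beta)-o(n)$.*
2. *If $V\subseteq\alpha\mathcal A$ with $\alpha<1/\beta$, then $|V|\ge\exp(2\Gamma(1/\alpha-\beta)^2)$.*

*Proof* An indicator vector $u$ with $s\ge\Gamma$ ones has $\rho(u,\mathcal A)=s\ln(s/\Gamma)$. By Lemma 1 this gives the loss of $\{\mathbf 1\}$.

In part 1, every $\Gamma$-set lies in the support of some $v\in V$. The largest support size $s$ therefore satisfies $|V|\ge\binom n\Gamma/\binom s\Gamma\ge(n/s)^\Gamma$. Hence $s=n-o(n)$, and Lemma 1 applies.

In part 2, every $\Gamma$-set $S$ has $v(S)\ge\Gamma$ for some $v\in V$. For fixed $v$ and uniform $S$, Hoeffding's inequality for sampling without replacement [13] bounds the probability of this event by $\exp(-2\Gamma(1/\alpha-\beta)^2)$. ∎

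### 3.2 Safe Descriptions with Few Constraints

**Theorem 1** *There is a function $G=G(\epsilon)=\exp((\pi^2/6+o(1))/\epsilon)$ such that, for all small $\epsilon>0$, every D-norm link with $n\ge2$ flows has a safe description with*

$$\Delta(V)\le(1+o(1))\epsilon n,\qquad|V|\le e^G\,n^{1+\min\{T_0,\ G\ln n\}}.$$

*Here $T_0$ is the number of groups with $\beta_t<\epsilon^2$, and the $o(1)$ terms depend only on $\epsilon$.*

*Proof* We split $\mathcal A$ into simple blocks and reweight them so that each constraint involves only a few.

Let $\eta=\epsilon^2$. For every large $q$ there is a symmetric stochastic $q\times q$ matrix $W$ with at most $d=\eta^{-O(1)}$ nonzero entries per row and $\|W-q^{-1}\mathbf 1\mathbf 1^T\|_2\le\eta^3$. To obtain it, take a power of the random walk matrix of a constant-degree expander on $q$ vertices [14]. Put $Q=d/\eta^3$.

*Step 1: blocks.* Each block $b$ has a polytope $\mathcal B_b\subset\mathbb R^n_+$ supported on its group.

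- A *small* group, with $q_t\le Q$, is one block with polytope $\mathcal A_t$. This has at most $2^Q$ vertices.
- A *sparse* group, with $q_t>Q$ and $\beta_t<\eta$, is one block with polytope $\{w\succeq0:w(E_t)=\Gamma_t\}$. This has at most $n$ vertices.
- Every other group is *dense*. Choose a matrix $W$ as above, indexed by $E_t$. The group has one block for each $b\in E_t$, with $\mathcal B_b=\{w:0\le w_i\le W_{ib},\ w(E_t)\le\beta_t\}$. This has at most $(d+1)2^d\le2^Q$ vertices.

We claim that every $a\in\mathcal A$ satisfies

$$a\preceq\sum_bw^b+p,\qquad w^b\in\mathcal B_b,\quad p\succeq0,\quad\|p\|_1\le\eta^3n,\tag{8}$$

with $p$ supported on the dense groups. Only these groups need an argument. On such a group the vectors $(W_{ib}a_i)_i$ sum to $a$, and the $b$-th has mass $(Wa)_b$. Scale down those whose mass exceeds $\beta_t$. The average $\bar a$ of $a$ on the group is at most $\beta_t$, so the mass removed is at most $\|Wa-\bar a\mathbf 1\|_1\le\eta^3q_t$. This proves (8).

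*Step 2: weights.* Divide the small groups into classes according to $\lfloor\log_2q_t\rfloor$, and do the same separately for the sparse groups. For such a class, with $m$ groups and $n'$ flows, let

$$F(z)=\sum_tq_t\ln^+z_t.$$

Lemma 3 applies with $A=\epsilon'n'$ and $\Lambda=\max_tq_t\le2n'/m$.

All dense blocks form one further class, for which $m=n'$. Let $W$ now denote the block diagonal matrix over the dense groups, and set

$$F(z)=\sum_i\ln^+(Wz)_i+\sum_{t\text{ dense}}\Big(\sum_{b\in E_t}\min\{z_b,d/\eta\}-q_t\Big)_+.\tag{9}$$

Here we can take $\Lambda=2d/\eta$. For admissible $z$, each term of the first sum has mean at most $\epsilon'$. Each inner sum over $E_t$ has mean at most $q_t$ and variance at most $q_td/\eta\le\eta^2q_t^2$. So we can take $A=(\epsilon'+\eta)n'$.

Apply Lemma 3 to each class with $\sqrt\zeta=\eta^2/(12d)$. The sparsity is $j=J\epsilon^{-O(1)}$, and $F\le(\epsilon'+2\eta)n'$ on the convex hull of the resulting set.

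Each of these sets carries a probability distribution whose mean dominates $\mathbf 1$. Realize the distributions as step functions on $[0,1)$, with one interval per value, and concatenate their values at each point. The resulting function takes a set $Z$ of at most $n$ values, which are vectors indexed by all the blocks. Some point of $\operatorname{conv}Z$ dominates $\mathbf 1$, and the bounds on $F$ hold for all classes throughout $\operatorname{conv}Z$.

*Step 3: the description.* Let $V$ consist of the vectors

$$\frac1{1-\eta}\sum_bz_bw^b\qquad(z\in Z,\ \ w^b\text{ a vertex of }\mathcal B_b),$$

together with $\eta^2n\,e_i$ for each flow $i$ in a dense group. These coordinate vectors absorb the residual $p$, as in the dominating simplex of [4].

Let $x\in V^*$ and $w^b\in\mathcal B_b$. Then $\sum_bz_b(w^b)^Tx\le1-\eta$ for every $z\in Z$, and averaging gives $\sum_b(w^b)^Tx\le1-\eta$. The vector $p$ in (8) satisfies $p^Tx\le\eta$. Hence $V$ is safe.

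Put $G=Qj(\log_2Q+2)$, which has the stated size. Each $z\in Z$ is nonzero on at most $G/Q$ small or dense blocks, and on at most $\min\{T_0,\,j(1+\log_2n)\}$ sparse blocks. Multiplying the numbers of vertices gives the bound on $|V|$.

*Step 4: the loss.* Let $u\in\operatorname{conv}V$. By convexity of the $\mathcal B_b$,

$$(1-\eta)u\preceq u':=\sum_bz_bw^b+p,$$

where $z\in\operatorname{conv}Z$, $w^b\in\mathcal B_b$, and $p\succeq0$ is supported on the dense groups with $\|p\|_1\le\eta^2n$.

By (2) and (7), a small group contributes at most $q_t\ln^+z_t$ to $\rho(u',\mathcal A)$. A sparse group contributes at most $q_t\ln^+z_t+\Gamma_t$, and $\Gamma_t\le\eta q_t$. On a dense group we have $u'_i\le(Wz)_i+p_i$ and

$$\sum_{i\in E_t}\min\{u'_i,1\}\le\sum_{b\in E_t}\min\{\beta_tz_b,d\}+p(E_t)\le\beta_t\Big(\sum_{b\in E_t}\min\{z_b,d/\eta\}+\frac{p(E_t)}\eta\Big).$$

By (7) and $\ln^+s\le(s-1)_+$, the dense groups together contribute at most (9) plus $(1+1/\eta)\|p\|_1\le2\eta n$. Summing over the classes and using (2), we get $\rho(u,\mathcal A)\le(\epsilon'+O(\eta))n$. Lemma 1 completes the proof. ∎

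### 3.3 Lower Bound for All Safe Descriptions

**Theorem 2** *Consider D-norm links with $n\to\infty$ flows in which all groups have the same ratio $\beta_t=\beta$, which may depend on $n$. Let $H=\ln\ln N$, and suppose that $(1-\beta)H\to\infty$ and $\ln N=o(n/\ln n)$. Then every safe description with $|V|\le N$ satisfies*

$$\frac{\Delta(V)}n\ge\frac{\beta\pi^2/6-o(1)}{\ln\ln N}.$$

*Proof* Let $\gamma=1-\beta$, $\epsilon=2/H$ and $\theta=\epsilon n/\ln N$. The assumptions give $\epsilon/\gamma\to0$ and $\theta\to\infty$. Since $2>\pi^2/6$, we may assume that $\Delta(V)<\epsilon n$. We find a failure scenario that is covered almost entirely by large coefficients, and then apply Lemma 4.

*Step 1: normalization.* The vector $\mathbf 1/(\beta n)$ lies in $\mathcal A^*$. So there is $z\in(0,1]^n$ with $z/(\beta n)\in V^*$ and

$$\sum_i(1-z_i)\le\sum_i\ln(1/z_i)\le\epsilon n.$$

To each $v\in V$ associate $w=(v_iz_i)_i$. Then $w\preceq v$ and $\|w\|_1\le\beta n$. Write $w=w^-+w^+$, where $w^-$ keeps the entries that are at most $\theta$.

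*Step 2: the scenario.* Choose $S$ by taking a uniform $\Gamma_t$-subset of each group independently, so that $|S|=\beta n$. For $c_i\in[0,1]$, Maclaurin's inequality gives

$$\mathbb E\prod_{i\notin S}c_i\le\prod_t\Big(\frac{c(E_t)}{q_t}\Big)^{\gamma q_t}\le\exp\Big(-\gamma\sum_i(1-c_i)\Big).$$

Take $c_i=e^{-w_i^-/\theta}\le1-w_i^-/(2\theta)$. We obtain

$$\mathbb E\exp\Big(\frac{(\gamma/2)\|w^-\|_1-w^-(S^c)}\theta\Big)\le1.$$

Summing over $V$ and using $\theta\ln N=\epsilon n$, we can fix $S$ so that

$$(\gamma/2)\|w^-\|_1\le w^-(S^c)+\epsilon n\qquad\forall v\in V.\tag{10}$$

Since $V$ is safe, there is a random $v\in V$ with $\mathbb Ev\succeq\mathbf 1_S$. From now on, expectations refer to this $v$. For $i\in S$ we have $\mathbb Ew_i\ge z_i$. Hence $\mathbb Ew(S^c)\le\beta n-z(S)\le\epsilon n$, and (10) gives $\mathbb E\|w^-\|_1\le4\epsilon n/\gamma$. It follows that

$$\sum_{i\in S}(1-\mathbb Ew_i^+)_+\le\sum_{i\in S}(1-z_i+\mathbb Ew_i^-)\le5\epsilon n/\gamma.$$

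Put $\xi=\sqrt{5\epsilon/\gamma}$, which tends to zero. At least $(\beta-\xi)n$ indices satisfy $\mathbb Ew_i^+\ge1-\xi$. For each of them, $w_i^+$ meets the hypotheses of Lemma 4.

*Step 3: sampling.* The average of $r$ independent copies of $v$ lies in $\operatorname{conv}V$. It dominates the corresponding average $\bar w^{(r)}$ of copies of $w^+$. By Lemma 1 and (7),

$$\Delta(V)\ge\sum_i\mathbb E\ln^+\bar w_i^{(r)}\qquad\forall r\ge1.$$

Multiply by $1/r$ and sum over $\theta/H\le r\le Hn$. By Lemma 4, the right side becomes at least $(\beta\pi^2/6-o(1))n$. The coefficient of $\Delta(V)$ is at most $1+\ln(H^2n/\theta)=(1+o(1))H$. ∎

### 3.4 Rate-Distributiveness Tradeoff

Let $\ell(n,N)$ be the maximum, over D-norm links with $n$ flows, of the infimum of $\Delta(V)/n$ over safe descriptions with $|V|\le N$. Let $\ell_T(n,N)$ be the same maximum over links with at most $T$ backup paths.

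**Theorem 3** *Let $n\to\infty$ and $\ln N=o(n/\ln n)$.*

1. *If $T\ge1$ is fixed and $N\ge n^{T+2}$, then $\ell_T(n,N)=(\pi^2/6+o(1))/\ln\ln N$.*
2. *If $\ln\ln N/\ln\ln n\to\infty$, then $\ell(n,N)=(\pi^2/6+o(1))/\ln\ln N$.*

*Proof* Let $H=\ln\ln N$. For both lower bounds, apply Theorem 2 to one path with $\Gamma=\lfloor(1-H^{-1/2})n\rfloor$.

For the upper bounds, fix $c>0$ and apply Theorem 1 with $\epsilon=(\pi^2/6+c)/H$. Then $G\le(\ln N)^{1-c'}$ for some $c'>0$ and all large $n$. In part 1, $|V|\le e^Gn^{T+1}\le N$. In part 2, $\ln n=(\ln N)^{o(1)}$, so $\ln|V|\le3G\ln^2n\le\ln N$. Finally let $c\to0$. ∎

**Comment 1** *The factor $e^G$ in Theorem 1 cannot be replaced by $\exp\exp(c/\epsilon)$ with $0<c<\pi^2/6$, even for one path and even if the power of $n$ is raised to any constant. Otherwise the choice $\epsilon=c/\ln\ln n$ would contradict Theorem 3.*

**Comment 2** *The constant is approached as $\beta\to1$, but the order of the loss does not require large budgets. Suppose that all groups have a fixed ratio $\beta\in(0,1)$ and that $n^2\le N\le e^{o(n/\ln n)}$. By Theorems 1 and 2, the optimal loss per flow, multiplied by $\ln\ln N$, lies asymptotically between $\beta\pi^2/6$ and $\pi^2/6$. This includes single-failure protection of many paths with two users each.*

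### 3.5 Ellipsoid and Polyhedron Uncertainty Sets

Two other uncertainty models are considered in [1]. Its ellipsoid model is a Euclidean ball, and the construction carries over to it.

**Proposition 3** *For $\bar a\succeq0$ and $\sigma>0$, the region $\{x\succeq0:\bar a^Tx+\sigma\|x\|_2\le1\}$ has a safe description with $|V|\le e^Gn$ and $\Delta(V)\le(1/2+o(1))\epsilon n$, where $\epsilon$ and $G$ are as in Theorem 1.*

*Proof* Apply Lemma 3 to $F(z)=\sum_i\ln^+z_i$, with $\eta$, $\zeta$ and $j$ as in the proof of Theorem 1. By Lemma 1, the resulting $Z$ is a safe description of $\sum_ix_i\le1$ with loss at most $(1+o(1))\epsilon n$.

Let $\|x\|_z^2=\sum_iz_ix_i^2$, so that $\|x\|_2\le\max_{z\in Z}\|x\|_z$. Given $x\succ0$, apply the loss bound to $(x_i^2/\|x\|_2^2)_i$. This yields $0\prec y\preceq x$ with $\max_z\|y\|_z\le\|x\|_2$ and $\sum_i\ln(x_i/y_i)\le(1/2+o(1))\epsilon n$.

Each $\|\cdot\|_z$ involves at most $j$ coordinates. An $\eta$-net of the nonnegative part of the unit sphere gives at most $(3/\eta)^j\le e^G$ vectors $v\succeq0$ with

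$$\|x\|_z\le\max_vv^Tx\le\|x\|_z/(1-\eta)\qquad\forall x\succeq0.$$

Let $V$ consist of all the vectors $\bar a+\sigma v$. It is safe, and $(1-\eta)y\in V^*$ whenever $x$ is feasible. ∎

No such result holds for general polyhedra. The lower bound below uses a counting argument familiar from the sketching of valuation functions [15]. Its polyhedra may have exponentially many facets.

**Proposition 4** *Every convex corner $\mathcal A$ has a safe description with $n$ constraints and loss at most $n/e$. For each $\xi\in(0,1/e)$ there is $c>0$ such that, for large $n$, some polyhedral $\mathcal A$ has no safe description with $|V|\le e^{cn}$ and $\Delta(V)\le(1/e-\xi)n$.*

*Proof* Let $y$ maximize $\sum_i\ln y_i$ on $\mathcal A^*$. The caps $x\preceq y$ are safe. Optimality gives $\sum_ix_i/y_i\le n$ on $\mathcal A^*$, and $\ln^+s\le s/e$ proves the first claim.

Let $k=\lfloor n/e\rfloor$. Random choice and Hoeffding's inequality give, for some $c>0$, a family $\mathcal S$ of at least $e^{2cn}$ sets of size $k$ whose pairwise intersections have size at most $(1+\xi)k^2/n$. For $I\subseteq\mathcal S$, let $K_I$ be the smallest convex corner containing $\mathbf 1$ and the vectors $(n/k)\mathbf 1_S$, $S\in I$. Suppose that $\mathcal A=K_I^*$ has a description $V$ as in the statement.

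If $S\in\mathcal S\setminus I$, then $y(S)\le(1+\xi)k$ on $V^*$. If $S\in I$, the loss bound gives $y\in V^*$ with $\sum_{i\in S}\ln y_i\ge\xi n-2$, and hence $y(S)\ge(1+2\xi)k$.

Since $\mathcal A\subseteq[0,1]^n$, Lemma 1 bounds all entries of $V$ by $e^n$. Round them up to multiples of $\xi/(2n)$. As $\|y\|_1\le n$ on $K_I$, this shrinks $V^*$ by a factor of at most $1+\xi/2$, so the rounded description still determines $I$. There are only $\exp(O(n^2e^{cn}))$ rounded descriptions, which is fewer than the $2^{|\mathcal S|}$ choices of $I$. ∎

## 4 Conclusions

For logarithmic utility and fixed safe descriptions, the worst-case rate-distributiveness tradeoff of a D-norm link is asymptotic to $\pi^2/(6\ln\ln N)$ in the ranges of Theorem 3. Sparse constraints with coefficients on many scales remove the exponential dependence on $n$ that affects merged scenarios and uniform scaling. The ballot theorem shows that their dependence on the accuracy is optimal. Since that dependence is doubly exponential, high accuracy on large links calls for auxiliary variables or adaptive constraints.

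Two cases remain open. One is the exact constant for a fixed budget fraction $\beta$. The other is the tradeoff for polynomial $N$ when a link carries an unboundedly growing number of paths with vanishing budget fractions.
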